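\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\AGR}{\mathcal{AGR}}

\title{A Short Proof of Convergence for Byzantine-Robust\\ Federated Learning with a Black-box Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated learning (FL) server can resist Byzantine clients by drawing a robust aggregation rule at random in every round. Zhao et al.\ (2024) analyze this dynamic defense with client momentum and bound its limiting error by the expected robustness coefficient times the data heterogeneity. Their proof follows the standard route through two stochastic recursions and a potential function. In this paper, we give a short proof that needs neither. We compare the server's output directly with the moving average of the exact global gradients. Convergence then follows from one deterministic inequality and one second-moment estimate for a single round. The argument keeps the original learning rate and momentum parameter, and it allows the sampled clients to change between rounds. One factor in the original bound is incorrect as printed. We prove the bound with a corrected factor and show that the correction is necessary up to an absolute constant.
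\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{fedavg}, a server trains a model from updates computed by many clients. One Byzantine client can move the average of these updates anywhere, so the average is often replaced by a robust rule such as Krum~\cite{krum} or Median~\cite{median}. A fixed rule can in turn be targeted by a tailored attack, which motivates drawing the rule at random~\cite{mixtailor}.

Zhao et al.~\cite{zhao} study this \emph{dynamic defense} for a black-box server, whose rules are hidden from the clients. Their main result~\cite[Theorem~2]{zhao} bounds the average squared gradient norm over $T$ rounds by $15\bar\alpha G_g^2+\mathcal{O}(T^{-1/2})$. Here $\bar\alpha$ is the expected robustness coefficient and $G_g$ measures data heterogeneity.

Their proof, adapted from Karimireddy et al.~\cite{history,bucketing}, tracks the average momentum of the benign clients. One recursion controls the spread of the clients around this average, another controls its distance from the true gradient, and a potential function combines them with the descent of the objective. We ask: \textit{Can the same guarantee be proved without tracking the benign average over time?}

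We show that it can, by using a different reference point: the momentum $u^t$ that a client would hold if it saw the exact global gradients. On every trajectory, the lag of $u^t$ behind the gradient is paid for by the descent of the objective. What remains is the distance from the server's output to $u^t$. Gradient noise, heterogeneity, client sampling and the attack enter only through this distance, which can be bounded in each round separately. The reference point and the way of absorbing the lag both come from work on optimization without adversaries~\cite{liugaoyin,page}, as detailed in Section~\ref{sec:related}.

The inequality printed in~\cite{zhao} cannot be proved for all parameter values. Its last term contains a factor $8L$, where $L$ is the smoothness constant, and we give counterexamples to it. We prove the inequality with this factor replaced by at most $1+\bar\alpha$, or by $3/2$ if the momenta start from zero. No other term is increased, and both replacements are optimal up to an absolute constant.

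\section{Preliminary}\label{sec:prelim}

This section fixes the setting of~\cite{zhao}, including the conventions that appear only in its proof.

\paragraph{Federated Learning}
There are $n$ clients with local objectives $f_i:\mathbb{R}^d\to\mathbb{R}$. Starting from a fixed $x^0$, the server minimizes a global objective $\F$ with finite infimum $\F^*$. We write $\Delta=\F(x^0)-\F^*$.

\paragraph{Byzantine Attacks in FL}
Of the $n$ clients, $h$ are malicious. They may collude and send arbitrary vectors. The others form the benign set $\cH$. In round $t$ the server samples a set $C^t$ of $K$ clients, at most $h_m$ of which are malicious. The law of $C^t$ is invariant under permutations of $\cH$. This covers full participation, uniform sampling, and uniform sampling conditioned on the bound $h_m$. We put $N=K-h_m$.

\paragraph{Byzantine Robustness}
As in~\cite{zhao}, robustness is defined for an integer $0<h_m<K/2$. Following~\cite{mixing}, a rule $\AGR$ is $(h_m,\alpha)$-robust if for all $v_1,\dots,v_K\in\mathbb{R}^d$ and all $\cN\subset[K]$ of size $N$,
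\begin{equation}\label{eq:robust}
\|\AGR(v_1,\dots,v_K)-\bar v\|^2\le\frac{\alpha}{N}\sum_{i\in\cN}\|v_i-\bar v\|^2,
\qquad \bar v=\frac1N\sum_{i\in\cN}v_i .
\end{equation}
The definition in~\cite{zhao} also asks for a positive inner product between the output and $\bar v$. We omit this condition, which fails whenever $\bar v=0$ and is not used in their convergence proof.

Every such rule satisfies
\begin{equation}\label{eq:alpha}
\alpha\ge h_m/N\ge 1/N,
\end{equation}
a weak form of a bound in~\cite{mixing}. To see this, take as input $N$ zeros and $h_m$ copies of a unit vector. Choosing $\cN$ to be the zeros forces the output to be $0$. Choosing $\cN$ to contain all the unit vectors then gives $q^2\le\alpha q(1-q)$ with $q=h_m/N$.

\paragraph{Assumptions}
Let $\varepsilon_i^t=\nabla f_i(x^{t-1};\xi_i^t)-\nabla f_i(x^{t-1})$ be the gradient noise of a benign client $i$ on its data sample $\xi_i^t$ in round $t$.

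\begin{assumption}[Unbiased stochastic gradient]\label{as:unbiased}
Given the earlier rounds, the vectors $\varepsilon_i^t$, $i\in\cH$, are independent and have mean zero.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
$\E\|\varepsilon_i^t\|^2\le G_l^2$ for all $i\in\cH$ and all $t$.
\end{assumption}

\begin{assumption}[Bounded data heterogeneity]\label{as:het}
$\|\nabla f_i(x)-\nabla\F(x)\|^2\le G_g^2$ for all $i\in\cH$ and all $x$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
$\nabla\F$ is $L$-Lipschitz.
\end{assumption}

These are the four assumptions of~\cite{zhao}, in the form in which its proof uses them. That proof also takes the averaged benign gradient to be unbiased for $\nabla\F$, when it drops a cross term from the momentum deviation. A weaker condition suffices for us. In it, $\bar\alpha$ is the expected robustness coefficient, defined in Section~\ref{sec:dds}.

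\begin{assumption}[Global objective]\label{as:mean}
$\big\|\frac1{|\cH|}\sum_{i\in\cH}\nabla f_i(x)-\nabla\F(x)\big\|^2\le\bar\alpha G_g^2$ for all $x$.
\end{assumption}

Both usual choices of $\F$ satisfy this condition. If $\F$ is the average of the benign objectives, the left side is zero. Suppose instead that $\F$ is the average of all $n$ objectives, each obeying the heterogeneity bound, and that $h/n\le h_m/K$, as uniform sampling forces. Then the left side is at most $(\frac{h}{n-h})^2G_g^2\le\frac{h_m}{N}G_g^2$, and \eqref{eq:alpha} applies.

\section{Convergence of FL with a Black-box Server}

\subsection{Dynamic Defense Strategies}\label{sec:dds}

The server holds rules $\AGR_1,\dots,\AGR_M$, where $\AGR_j$ is $(h_m,\alpha_j)$-robust, and a distribution $P=[p_1,\dots,p_M]$. Let $\bar\alpha=\sum_jp_j\alpha_j$. As in the analysis of~\cite{zhao}, every benign client updates its momentum in every round:
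\begin{equation}\label{eq:momentum}
m_i^t=(1-\gamma)m_i^{t-1}+\gamma\nabla f_i(x^{t-1};\xi_i^t),\qquad \gamma=8L\eta\in(0,1].
\end{equation}
Thus the momentum parameter is $\beta=1-\gamma=1-8L\eta$.\footnote{In~\cite{zhao}, the letter $\beta$ stands for $1-\gamma$ in the theorem and for $\gamma$ in the proof.} The server draws $C^t$ and $J_t\sim P$ independently of each other, of the earlier rounds and of the current data samples. It applies $\AGR_{J_t}$ to the messages from $C^t$, obtains a vector $m^t$, and sets
\[
x^t=x^{t-1}-\eta m^t .
\]
The theorem in~\cite{zhao} leaves the initial momentum unspecified. We treat both the \emph{gradient start} $m_i^1=\nabla f_i(x^0;\xi_i^1)$, used in its proof, and the \emph{zero start} $m_i^0=0$, used in~\cite{mixing,ruan}.

Define
\[
A=32L\Delta+\Big(6+\frac{10}{N}\Big)G_l^2+7G_g^2,
\qquad
V=\frac{G_l^2}{N}+G_g^2+3\bar\alpha G_l^2 .
\]
The following two theorems are proved in Appendix~\ref{sec:proofs}.

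\begin{theorem}[Convergence Analysis]\label{thm:main}
Suppose that Assumptions~\ref{as:unbiased}--\ref{as:mean} hold, and run the dynamic defense with
\begin{equation}\label{eq:eta}
\eta=\frac1{8L}\min\bigg\{\sqrt{\frac{A}{10VT}},\,1\bigg\},\qquad \beta=1-8L\eta .
\end{equation}
Then, under any attack,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla\F(x^{t-1})\|^2\le\frac{32L\Delta}{T}+15\bar\alpha G_g^2+\Gamma\sqrt{\frac{10AV}{T}},
\end{equation}
where $\Gamma=1+5\bar\alpha G_l^2/A\le1+\bar\alpha$ for the gradient start and $\Gamma=3/2$ for the zero start. If $V=0$, we take $\eta=1/(8L)$ and the last term is zero.
\end{theorem}

The parameters in \eqref{eq:eta} are exactly those of~\cite[Theorem~2]{zhao}. In our notation, the bound printed there is
\begin{equation}\label{eq:printed}
\frac{32L\Delta}{T}+\frac{6G_l^2/N+3G_g^2+2\|\nabla\F(x^0)\|^2}{T}+15\bar\alpha G_g^2+8L\sqrt{\frac{10AV}{T}} .
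\end{equation}
Theorem~\ref{thm:main} therefore gives the printed bound, without its second term, whenever $8L\ge\Gamma$. For the zero start, this means every $L\ge3/16$ and every $\bar\alpha$. A restriction of this kind cannot be avoided.

\begin{theorem}[Necessity of the Correction]\label{thm:lower}
Fix $L>0$, $\alpha\ge1$ and one of the two starts. Suppose that, for some number $\Gamma$, inequality \eqref{eq:main} holds up to an additional $\mathcal{O}(1/T)$ term on all instances with smoothness constant $L$ and $\bar\alpha=\alpha$. Then $\Gamma\ge1/27$. For the gradient start, also $\Gamma\ge\alpha/35200$.
\end{theorem}

Hence \eqref{eq:printed} fails for small $L$. With the gradient start it also fails for every $L$ once $\bar\alpha$ is large. Both failures come from the closing computation in~\cite{zhao}. First, substituting the learning rate into $A/(\gamma T)+10\gamma V$ produces the factor $2$, where $8L$ is printed. Second, the contribution of the initial momenta loses a factor $5\bar\alpha$ between two consecutive lines. Restoring it brings in $30\bar\alpha G_l^2/(\gamma T)$, and the corresponding term in our proof is $5\bar\alpha G_l^2/(\gamma T)$. The rate $T^{-1/2}$ and the limiting error $15\bar\alpha G_g^2$ claimed in~\cite{zhao} are unaffected.

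\subsection{Exact Momentum vs.\ Benign Average Momentum}\label{sec:compare}

The proof of Theorem~\ref{thm:main} is organized around the \emph{exact momentum} $u^t$, defined by
\begin{equation}\label{eq:u}
g^t=\nabla\F(x^{t-1}),\qquad u^1=g^1,\qquad u^t=(1-\gamma)u^{t-1}+\gamma g^t .
\end{equation}
Lemma~\ref{lem:path} bounds $\sum_t\|g^t\|^2$ in terms of $\sum_t\|m^t-u^t\|^2$, and Lemma~\ref{lem:round} bounds each $\E\|m^t-u^t\|^2$. Using $u^t$ in place of the benign average $\bar m^t$ removes three parts of the usual argument.

First, there is no stochastic recursion for the momentum deviation and no potential function. The difference $u^t-g^t$ is driven only by the server's steps, so the triangle inequality bounds it on every trajectory.

Second, there is no recursion for the spread of the clients, which \cite{zhao} imports from~\cite{bucketing}. The global gradients cancel in $m_i^t-u^t$, leaving a weighted average of noise and heterogeneity. This one expression controls both the spread of the benign messages and the error of their mean.

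Third, the averages of consecutive rounds are never compared. The proof in~\cite{zhao} applies the update \eqref{eq:momentum} to $\bar m^t$ itself, which is in general valid only if the same benign clients are averaged in each round. The definition of $u^t$ does not refer to the sampled clients, so they are free to change.

\section{Related Works}\label{sec:related}

\paragraph{Robust Aggregation with Momentum}
The scheme followed in~\cite{zhao} is due to Karimireddy et al.~\cite{history,bucketing}. Related analyses appear in~\cite{resam,mixing}. Ruan et al.~\cite{ruan} treat a more general heterogeneity condition. They also obtain lower bounds from rules that use up the whole error allowed by \eqref{eq:robust}, a device that we use for Theorem~\ref{thm:lower}. Liu et al.~\cite{compressed} study compressed momentum and absorb tracking errors into the squared step length, as we do. Their proof keeps a potential with both individual and averaged momentum errors, and it assumes that each $f_i$ is smooth. Otsuka et al.~\cite[Appendix~C.1]{throttle} recover the known rate through a virtual iterate built from the benign average momentum. Gaucher et al.~\cite{inexact} separate optimization from aggregation by viewing the aggregate as an inexact gradient. Lemma~\ref{lem:path} makes a similar separation, with the aggregate viewed as an inexact momentum. Methods in which unsampled clients leave their momentum unchanged, such as~\cite{delayed}, differ from \eqref{eq:momentum} and are not covered here.

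\paragraph{Momentum without Adversaries}
The closest source of our decomposition is Liu, Gao and Yin~\cite[Lemmas~1 and~2]{liugaoyin}. They compare stochastic momentum with the moving average of exact gradients, and then handle the lag with an auxiliary iterate and a potential involving all past steps. Cutkosky and Mehta~\cite{normalized} split the momentum error in the same way for normalized updates, and Bolatov et al.~\cite{bolatov} analyze a Byzantine-robust normalized method. Retaining the negative squared step in the descent inequality is familiar from PAGE~\cite{page}, and Fatkhullin et al.~\cite[Appendix~J]{ef} use it in a short potential-based proof for momentum SGD. Estimating whole sequences in $\ell_2$ is in the style of small-gain arguments in control~\cite{zames}. Our contribution is to combine these ideas into a pathwise bound for arbitrary directions, and to observe that robust aggregation can be measured directly against the exact momentum.

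\section{Conclusions}

We have proved the convergence guarantee for dynamic defense from one deterministic inequality and one single-round estimate. The proof uses the original parameters and accounts for client sampling. It also determines, up to an absolute constant, the factor that must replace $8L$ in the original bound.

\appendix

\section{Detailed Derivations}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma is deterministic and uses only smoothness.

\begin{lemma}[Pathwise Descent]\label{lem:path}
Let $m^1,\dots,m^T$ be arbitrary vectors, let $x^t=x^{t-1}-\eta m^t$, and let $\gamma=8L\eta\in(0,1]$. With $g^t$ and $u^t$ as in \eqref{eq:u},
\[
\sum_{t=1}^T\|g^t\|^2\le\frac{16L\Delta}{\gamma}+\frac98\sum_{t=1}^T\|m^t-u^t\|^2 .
\]
\end{lemma}

\begin{proof}
Regard the sequences $g$, $u$, $m$ as vectors in $\mathbb{R}^{dT}$. We have $u^1-g^1=0$ and
\[
u^{t+1}-g^{t+1}=(1-\gamma)\big[(u^t-g^t)+(g^t-g^{t+1})\big],
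\qquad \|g^t-g^{t+1}\|\le\tfrac{\gamma}{8}\|m^t\| .
\]
The triangle inequality in $\mathbb{R}^{dT}$ gives $\|u-g\|\le(1-\gamma)\|u-g\|+\frac\gamma8\|m\|$, that is, $\|u-g\|\le\frac18\|m\|$.

By smoothness, $\F(x^t)\le\F(x^{t-1})-\eta\langle g^t,m^t\rangle+\frac{L\eta^2}{2}\|m^t\|^2$. Summing over $t$ and using $L\eta\le\frac18$ gives $2\langle g,m\rangle\le2\Delta/\eta+\frac18\|m\|^2$. Since $\|a+b\|^2\le\frac98\|a\|^2+9\|b\|^2$,
\[
\|g\|^2=2\langle g,m\rangle-\|m\|^2+\|m-g\|^2
\le\frac{2\Delta}{\eta}-\frac78\|m\|^2+\frac98\|m-u\|^2+\frac9{64}\|m\|^2 .
\]
The claim follows from $\frac9{64}\le\frac78$ and $2/\eta=16L/\gamma$.
\end{proof}

The second lemma concerns one round. Put $\sigma^2=(\bar\alpha+1/N)G_l^2$.

\begin{lemma}[Aggregation Error]\label{lem:round}
Fix $t$. Suppose that $m_i^t=\sum_{k\le t}w_k\nabla f_i(x^{k-1};\xi_i^k)$ for all $i\in\cH$, with deterministic weights $0\le w_k\le s$ whose sum is at most $1$. Then $v=\sum_{k\le t}w_kg^k$ satisfies
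\[
\E\|m^t-v\|^2\le12\bar\alpha G_g^2+4s\sigma^2 .
\]
\end{lemma}

\begin{proof}
For $i\in\cH$ we have $m_i^t-v=b_i+z_i$, where
\[
b_i=\sum_kw_k\big(\nabla f_i(x^{k-1})-g^k\big),\qquad z_i=\sum_kw_k\varepsilon_i^k .
\]
Choose a set $\cN$ of $N$ benign members of $C^t$ uniformly at random, and let a bar denote the average over $\cN$. By symmetry, $\cN$ is a uniform $N$-subset of $\cH$. Moreover, $\cN$, $J_t$ and the family $(b_i,z_i)_{i\in\cH}$ are independent. The right side of \eqref{eq:robust} can only increase if the center $\bar m^t$ is replaced by $v$, so
\begin{equation}\label{eq:split}
\|m^t-v\|^2\le2\|m^t-\bar m^t\|^2+2\|\bar b+\bar z\|^2
\le\frac{4\alpha_{J_t}}{N}\sum_{i\in\cN}\big(\|b_i\|^2+\|z_i\|^2\big)+4\|\bar b\|^2+4\|\bar z\|^2 .
\end{equation}
By Assumption~\ref{as:unbiased}, the noises $\varepsilon_i^k$ are pairwise orthogonal in $L^2$. Since $\sum_kw_k^2\le s$, Assumption~\ref{as:var} gives $\E\|z_i\|^2\le sG_l^2$ and $\E\|\bar z\|^2\le sG_l^2/N$.

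By Assumption~\ref{as:het}, $\|b_i\|\le G_g$. Given the $b_i$, the vector $\bar b$ is the mean of a sample without replacement, so its variance is at most $G_g^2/N$. Assumption~\ref{as:mean} and \eqref{eq:alpha} then give
\[
\E\|\bar b\|^2\le\E\Big\|\frac1{|\cH|}\sum_{i\in\cH}b_i\Big\|^2+\frac{G_g^2}{N}\le2\bar\alpha G_g^2 .
\]
Hence the expectation of \eqref{eq:split} is at most $4\bar\alpha(G_g^2+sG_l^2)+8\bar\alpha G_g^2+4sG_l^2/N$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal{E}$ be the left side of \eqref{eq:main}. Put $R=\sqrt{10AV/T}$ and $\gamma_*=\sqrt{A/(10VT)}$. Since $\gamma=\min\{\gamma_*,1\}$ and $\sigma^2\le V$,
\begin{equation}\label{eq:tune}
5\gamma\sigma^2\le5\gamma_*V=\frac R2,
\qquad
\frac{1-\gamma}{\gamma T}\le\frac1{\gamma_*T}=\frac RA .
\end{equation}
If $V=0$, both left sides vanish and \eqref{eq:tune} is not needed.

\textbf{Gradient start.} The weights are $w_1=(1-\gamma)^{t-1}$ and $w_k=\gamma(1-\gamma)^{t-k}$ for $k\ge2$. They sum to $1$, each is at most $s=\gamma+(1-\gamma)^t$, and $v=u^t$. The two lemmas and $\sum_{t\ge1}(1-\gamma)^t=(1-\gamma)/\gamma$ give
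\[
\mathcal{E}\le\frac{16L\Delta}{T}+15\bar\alpha G_g^2+5\gamma\sigma^2+\frac{1-\gamma}{\gamma T}\big(16L\Delta+5\sigma^2\big).
\]
Now \eqref{eq:main} follows from \eqref{eq:tune} and $16L\Delta+5\sigma^2\le A/2+5\bar\alpha G_l^2$.

\textbf{Zero start.} The weights are $w_k=\gamma(1-\gamma)^{t-k}$ for all $k$, so $s=\gamma$ and $v=u^t-(1-\gamma)^tg^1$. Thus
\[
\|m^t-u^t\|^2\le\tfrac{10}{9}\|m^t-v\|^2+10(1-\gamma)^{2t}\|g^1\|^2 .
\]
Here $\sum_{t\ge1}(1-\gamma)^{2t}\le1/(2\gamma)$. Also $\|g^1\|^2\le2L\Delta$, because $\F^*\le\F(x^0-g^1/L)\le\F(x^0)-\|g^1\|^2/(2L)$. The two lemmas give
\[
\mathcal{E}\le\Big(16+\frac{45}{4}\Big)\frac{L\Delta}{\gamma T}+15\bar\alpha G_g^2+5\gamma\sigma^2
\le\frac{32L\Delta}{T}+15\bar\alpha G_g^2+\frac32R,
\]
where the last step uses \eqref{eq:tune} and $32L\Delta\le A$.
\end{proof}

If $\bar\alpha\ge1/2$, the bound $\|\bar b\|^2\le2\bar\alpha G_g^2$ is immediate from $\|b_i\|\le G_g$. In that case the theorem needs neither Assumption~\ref{as:mean} nor the symmetry of the client sampling.

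\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $d=1$, $n=K=3$, $h=h_m=1$, $\cH=\{1,2\}$ and $\F(x)=f_i(x)=Lx^2/2$, with $G_l=1$ and $G_g=0$. The server has the single rule
\[
\AGR(v_1,v_2,v_3)=\operatorname{median}(v_1,v_2,v_3)+\frac{\sqrt\alpha-1}{2}\min_{i\ne j}|v_i-v_j| .
\]
The median of three numbers lies between any two of them. The output is therefore within $\frac{\sqrt\alpha}{2}|v_i-v_j|$ of $(v_i+v_j)/2$ for every pair, so the rule is $(1,\alpha)$-robust. The gradients obey $g^{t+1}=g^t-\frac\gamma8m^t$.

Keep the notation $\mathcal{E}$ and $R$, and let $T$ be large. Then $\gamma=\gamma_*$, $1/(\gamma T)=R/A$ and $T\ge1+4/\gamma$. Since $R$ has order $T^{-1/2}$, terms of order $1/T$ are negligible, and it suffices to bound $\mathcal{E}/R$ from below.

\textbf{Either start.} Let $x^0=1/L$ and let the noise be zero, so that $g^1=1$ and $A=27$. The two benign messages coincide, and \eqref{eq:robust} forces $m^t=\sum_kw_kg^k$. By induction, $1-\gamma(t-1)/8\le g^t\le1$ for $t\le1+4/\gamma$. Hence $g^t\ge1/2$ in at least $4/\gamma$ rounds, and $\mathcal{E}\ge1/(\gamma T)=R/27$.

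\textbf{Gradient start.} Let $x^0=0$ and let the noises be independent uniform signs, so that $A=11$. The attacker sends $\max\{m_1^t,m_2^t\}+|m_1^t-m_2^t|$, which makes
\[
m^t=\frac{m_1^t+m_2^t}{2}+\frac{\sqrt\alpha}{2}|m_1^t-m_2^t| .
\]
The first term has expectation $\E u^t$. Since $m_1^t-m_2^t=\sum_kw_k(\varepsilon_1^k-\varepsilon_2^k)$, conditioning on the first round and applying Jensen's inequality gives $\E|m_1^t-m_2^t|\ge(1-\gamma)^{t-1}$.

Put $y_t=\E g^t$, $\tau=\lceil1/\gamma\rceil$ and $Y=\sum_{t\le2\tau}|y_t|$, and note that $y_1=0$. Summing the updates gives, for $\tau\le t<2\tau$,
\[
y_{t+1}+\frac\gamma8\sum_{k\le t}\E u^k\le-\frac{\sqrt\alpha}{16}\big(1-(1-\gamma)^t\big)\le-\frac{\sqrt\alpha}{32} .
\]
Each $y_j$ with $j\ge2$ has total weight at most $1$ in $\sum_{k\le t}\E u^k$, so $|y_{t+1}|+\gamma Y/8\ge\sqrt\alpha/32$. Adding these $\tau$ inequalities and using $\gamma\tau\le2$ yields $Y\ge\tau\sqrt\alpha/40$. By the Jensen and Cauchy--Schwarz inequalities,
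\[
\mathcal{E}\ge\frac{Y^2}{2\tau T}\ge\frac{\alpha}{3200\,\gamma T}=\frac{\alpha R}{35200}. \qedhere
\]
\end{proof}

\end{document}
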